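# Online Learning with Noisy Dependent Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When feedback graphs and losses are drawn jointly, side observations are biased, and removing the bias requires knowing edges that the learner does not see by playing. We determine what can be achieved when this knowledge is imperfect. The graph-loss pairs are i.i.d., and the graphs have self-loops and independence number at most $\alpha$. After each round, the learner receives the adjacency matrix with its entries flipped independently with a known probability $\eta<1/2$. For $K$ actions and $T\ge K^3$ rounds, we prove that the minimax pseudo-regret is, up to logarithmic factors,

$$\sqrt{T\min\{K,\ \alpha+\sigma^2\alpha^2\}},\qquad \sigma^2=\frac{\eta(1-\eta)}{(1-2\eta)^2},$$

and we give corresponding gap-dependent bounds. Thus any fixed positive noise level squares the independence number. For $\eta\le0.4$ and $\alpha\ge2$, the same rate holds for every $T\ge K$, and also for undirected graphs. The clique cover number, in contrast, is not squared. Finally, if self-loops may be missing but every action has an in-neighbor, then at a fixed positive noise level it takes $\exp(\Theta(K^{1/3}))$ rounds to reach a small constant regret per round.

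## 1. Introduction

A feedback graph tells a sequential learner which losses come with each choice: playing action $i$ reveals the loss of every out-neighbor of $i$ (Mannor & Shamir, 2011). In the scenario of Cortes et al. (2020), the graph and the loss vector are drawn together from an unknown distribution, with no restriction on their dependence. This happens whenever both are produced by the same random input. Whether a loss is seen is then correlated with its value, so the observed losses can be misleading.

Cortes et al. bound the regret of their algorithm UCB-DSG through the independent sets of a thresholded version of the expected graph. If the gaps are small and the edge probabilities stay away from one, the thresholded graph eventually has only self-loops. The guarantee is then no better than that of a $K$-armed bandit, even when every realized graph has a small independence number $\alpha$. Their lower bound leaves room for improvement here, since its graphs have independent sets of size linear in $K$.

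One can indeed replace $K$ by $\alpha$. Algorithms for adversarial graphs have regret $\widetilde O(\sqrt{\alpha T})$ under any dependence (Kocák et al., 2014; Alon et al., 2015). However, their importance weights require the exact in-neighborhood of each observed action in each round. UCB-DSG asks for much less. Apart from the row of the action played, it reads the graph only through averages that are linear in single edge indicators, and such averages are easily corrected for random errors. This matters because the other rows are counterfactual. A physician sees what the prescribed treatment revealed, but can only assess what the other treatments would have revealed.

How far can the guarantee be improved without exact knowledge of the graph? We answer this question for graphs reported with independent errors. At a fixed noise level, $K$ can be replaced by $\alpha^2$ and, up to logarithmic factors, by nothing smaller. The table gives the quantity $\Gamma$ for which the minimax regret is $\widetilde\Theta(\sqrt{\Gamma T})$ over long horizons.

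| Graphs and losses | Exact graph | Noisy graph | No graph |
|---|---|---|---|
| Independent | $\alpha$ | $\alpha$ | $\alpha$ |
| Dependent | $\alpha$ | $\min\{K,\alpha+\sigma^2\alpha^2\}$ (this paper) | $K$ |

The closest earlier work is that of Cohen et al. (2016), in which the graph is never reported. Their algorithm gives the upper bounds in the first row. Their lower bound, which uses correlated graphs and losses and a constant $\alpha$, gives the last entry of the second row. To our knowledge, the noisy case has not been studied. In Wu et al. (2015) and Kocák et al. (2016), the noise affects the loss values. In Ghari & Shen (2021) and Esposito et al. (2022), edges are uncertain but independent of the losses.

Our proofs build on several existing ideas. Both Cohen et al. and Cortes et al. conceal the advantage of an action in rounds where others do not observe it. We must also conceal from the report which rounds these are. One of our constructions does so by moment matching, as in Wu & Yang (2016), using a variant of Špalek's (2008) dual polynomial. Our estimator combines the telescoping behind geometric resampling (Neu & Bartók, 2013) with the debiased products of population recovery (Dvir et al., 2012). The parameter $\sigma^2$ and the exponent $1/3$ also govern noisy population recovery (Polyanskiy et al., 2017; De et al., 2017), and Section 5 is a counterpart of that result for regret.

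Section 2 defines the scenario and Section 3 describes an algorithm. Section 4 gives its guarantee and the lower bounds showing that it cannot be substantially improved. Section 5 treats graphs without self-loops. Complete proofs are in the appendices.

## 2. Learning Scenario

There are $K\ge2$ actions. In round $t$, a pair $(G_t,\ell_t)$ is drawn from a distribution $\mathcal D$, independently of the past. Here $\ell_t\in[0,1]^K$, and $G_t$ is a directed graph on $[K]$. We drop the index $t$ when discussing one round, and write $A_{ij}=1$ if $i\to j$ is an edge and $A_{ij}=0$ otherwise. Until Section 5, all self-loops are present.

The learner chooses $I_t$ before seeing anything about round $t$. She then observes row $I_t$ of $A$, the losses $\ell_t(j)$ with $A_{I_tj}=1$, and a *report* $Y$. For $i\ne j$, the bit $Y_{ij}$ is $A_{ij}$ flipped with probability $\eta\in[0,1/2)$, independently of everything else. She knows $\eta$. The case $\eta=0$ is the scenario of Cortes et al. (2020). In the *undirected model*, $A$ and $Y$ are symmetric, with one possible flip per unordered pair.

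Let $\mu_j=\mathbb E[\ell_t(j)]$ and $\Delta_j=\mu_j-\min_i\mu_i$. The pseudo-regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$. A policy is *strongly consistent* on a class of distributions if $R_T=o(T^a)$ for every $a>0$ on every member of the class.

A set of vertices is independent if no two of them are joined in either direction. A graph has *type* $(q,\alpha)$ if its vertices can be split into at most $q$ parts, each inducing a subgraph of independence number at most $\alpha$. Type $(1,\alpha)$ means independence number at most $\alpha$, and a graph covered by $q$ cliques has type $(q,1)$.

For $q,\alpha\in[K]$, let $\mathcal C(q,\alpha)$ be the class of distributions whose graph has type $(q,\alpha)$ almost surely. Throughout,

$$\sigma^2=\frac{\eta(1-\eta)}{(1-2\eta)^2},\qquad \gamma=\alpha+\sigma^2\alpha^2,\qquad \Gamma=\min\{K,q\gamma\},\qquad L=\ln(4K)>2 .$$

We will use the debiased report $Z_{ij}=(Y_{ij}-\eta)/(1-2\eta)$. Given $(G,\ell)$, it has mean $A_{ij}$ and variance $\sigma^2$. Also $|Z_{ij}|\le b:=(1-\eta)/(1-2\eta)$, and $b\le1+\sigma^2$ because $b(b-1)=\sigma^2$.

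## 3. Algorithm

Suppose that $I$ is drawn uniformly from a set $U$ of $n$ actions. For each $j\in U$, we want a weight $W_j\ge0$ that vanishes when $\ell(j)$ is unobserved and satisfies $\mathbb E[W_j\mid G,\ell]=1$. Then $\ell(j)W_j$ is an unbiased estimate of $\mu_j$ under any dependence. The usual weight divides by the in-degree of $j$, which the report gives only up to an error of order $\sigma\sqrt n$.

Instead, we give $j$ a set of *witnesses* $B_j\subseteq U\setminus\{j\}$ and a rate $a_j$, and define

$$W_j=n\,\mathbb I\{I\in B_j\}\,a_jA_{Ij}\prod_{i\in B_j,\ i<I}(1-a_jZ_{ij})\;+\;n\,\mathbb I\{I=j\}\prod_{i\in B_j}(1-a_jZ_{ij}). \tag{1}$$

In expectation, each witness that observes $j$ accounts for a fraction $a_j$ of the weight left by the earlier witnesses. The self-loop accounts for the remainder. A small rate keeps the noise in the products under control, but it requires many true in-neighbors among the witnesses.

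We select the witnesses from a random half of the report and evaluate (1) on the other half. Draw independent fair bits $M_{ij}$. Say that $j$ *passes* in a set $C\ni j$ if

$$\sum_{i\in C\setminus\{j\}}M_{ij}Z_{ij}\ \ge\ \frac{|C|}{32\alpha}.$$

**Procedure WEIGHTS$(U,q,\alpha)$**

1. Set $s_0=2^{18}\gamma L^2$ and $U'=U$. Set $B_j=\emptyset$ and $a_j=0$ for all $j\in U$.
2. While there is a set $C\subseteq U'$ with $|C|\ge\max\{s_0,|U'|/q\}$ in which at least $|C|/4$ vertices pass, take the first such set in a fixed order. For every $j$ that passes in $C$:
   - set $B_j=\{i\in C\setminus\{j\}:M_{ij}=0\}$ and $a_j=64\alpha L/|C|$;
   - remove $j$ from $U'$.
3. Return the weights (1).

In the undirected model, we first replace $A_{ij}$ and $Z_{ij}$ by zero for $i>j$. This preserves the independent sets and makes the entries of $Z$ conditionally independent, with variance at most $\sigma^2$. The analysis therefore covers both models.

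The weights are used in an elimination scheme patterned on that of Cohen et al. (2016). Put

$$\Lambda=\ln(4KT^2),\qquad V(n,\alpha)=\min\{9n,\ 2^{22}q(\alpha+\sigma^2\alpha^2)L^2\}.$$

For nonnegative samples $X_1,\dots,X_\tau$ and $\lambda>0$, define a lower confidence bound in the manner of Catoni (2012):

$$\Phi(X)=\frac1{\lambda\tau}\Big(\sum_{s=1}^\tau\ln(1+\lambda X_s)-\Lambda\Big).$$

**Algorithm 1: ELIM-NG (Elimination with Noisy Graphs)**

The parameters are $T$, $\eta$ and $q$. Start with $S=[K]$ and $\widehat\alpha=1$. In phase $r=1,2,\dots$, until $T$ rounds have been played:

1. Set $\epsilon=2^{-r}$ and $U=S$.
2. While $U\neq\emptyset$, run the following batch.
   - Set $V=V(|U|,\widehat\alpha)$, $\lambda=\epsilon/(4V)$ and $\tau=\lceil32V\Lambda/\epsilon^2\rceil$.
   - For $\tau$ rounds, play uniformly from $U$ and call WEIGHTS$(U,q,\widehat\alpha)$.
   - For $j\in U$, compute $\mu_j^-=\Phi(\ell(j)W_j)$ and $\mu_j^+=1-\Phi((1-\ell(j))W_j)$.
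   - Remove from $U$ each $j$ with $\mu_j^+-\mu_j^-\le\epsilon$, and record $\widehat\mu_j=(\mu_j^-+\mu_j^+)/2$.
   - If fewer than half of the actions were removed, double $\widehat\alpha$.
3. Keep in $S$ the actions with $\widehat\mu_j\le\min_{i\in S}\widehat\mu_i+\epsilon$.

The algorithm does not need to know $\alpha$. For $q=1$, the only set examined by WEIGHTS is $C=U'$, so the running time is polynomial. For $q>1$, it uses exhaustive search.

## 4. Theoretical Guarantees

All constants in this section are universal.

**Theorem 1.** *In both the directed and the undirected model, for every $\mathcal D\in\mathcal C(q,\alpha)$, ELIM-NG satisfies*

$$R_T=O\Big(\sqrt{\Gamma\,T\,L^3\ln(KT)}\Big).$$

*If the best action is unique, and $\mathcal J$ consists of the $\min\{K-1,\lceil\Gamma L^2\rceil\}$ suboptimal actions with the smallest gaps, then also*

$$R_T=O\Big(L\ln(KT)\sum_{j\in\mathcal J}\frac1{\Delta_j}\Big).$$

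For $q=1$ and $\eta\le\min\{1/4,1/\alpha\}$, we have $\Gamma=O(\alpha)$, so this much noise is harmless. For a fixed $\eta>0$, $\Gamma$ is of order $\min\{K,\alpha^2\}$.

For graphs covered by $q$ cliques, $\Gamma\le q(1+\sigma^2)$, even though the cliques are unknown and change in every round. This covers the agreement graphs of $q$-class classifiers used in the experiments of Cortes et al. (2020).

### 4.1. Sketch of the Pseudo-regret Analysis

Lemma 1 shows that the weights are exactly unbiased, and that noise increases their second moment bound by only a constant factor when $\sigma^2a_j^2|B_j|\le1$. By Turán's theorem, most vertices of a set $C$ with independence number $\alpha$ have in-degree at least of order $|C|/\alpha$. This calls for a rate $a_j\approx\alpha/|C|$, which meets the condition of Lemma 1 when $|C|\gtrsim\sigma^2\alpha^2$. The procedure can therefore continue until about $q\gamma$ actions remain, and these are left to their self-loops.

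Lemma 2 controls the selection errors uniformly over $C$. Proposition 1 then bounds the average second moment of the weights, so that each batch resolves half of its actions.

### 4.2. Lower Bounds

Our main result is that the quadratic term is unavoidable.

**Theorem 2.** *There is a constant $c>0$ such that the following holds in the directed model, for all $K\ge2$, $q,\alpha\in[K]$ and $\eta\in[0,1/2)$. Let*

$$\Gamma_1=\min\{K,\ q(\alpha+\sigma^2+\sigma^2\alpha^2/L^2)\}\ \ge\ \Gamma/L^2 .$$

*(a) For $T\ge K^3$, every policy has $R_T\ge c\sqrt{\Gamma_1T}$ on some member of $\mathcal C(q,\alpha)$.*

*(b) For every $0<\Delta\le1/(16K)$, there is $\mathcal D_0\in\mathcal C(q,\alpha)$, with smallest positive gap $\Delta$, on which every policy that is strongly consistent on $\mathcal C(q,\alpha)$ satisfies $\liminf_{T\to\infty} R_T/\ln T\ge c\,\Gamma_1/\Delta$.*

For fixed $\eta>0$ and $\alpha\ge L\sqrt K$, the worst-case regret is therefore that of a $K$-armed bandit. The proof applies even if the learner knows the distribution of the graph. Moreover, the losses in $\mathcal D_0$ are independent of the graph, so the regret in (b) is the cost of ruling out a dependence that is not there.

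The construction starts from an Erdős–Rényi graph of density $p\approx L/\alpha$ on $n$ actions. From time to time, one action loses its incoming edges, and its advantage is confined to those rounds. No other action can then reveal this advantage. An exact report would identify the relevant rounds and let the learner discard the rest. But the deletion changes an in-degree by $np$, while the reported in-degree fluctuates by $\sigma\sqrt n$. The rounds thus stay hidden as long as $n\le\sigma^2/p^2$.

This argument needs small gaps. It also fails for undirected graphs, where playing an action shows whether it is isolated. A second construction removes both restrictions at the cost of logarithmic factors.

**Theorem 3.** *Let $2\le\alpha\le K$, and assume that $\eta\le0.4$ or $\alpha\ge1280L^5$. Let $\Gamma_2=\min\{K,\alpha+\sigma^2\alpha^2/L^9\}$. In both the directed and the undirected model:*

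*(a) for every $T\ge1$, every policy has $R_T\ge c\min\{T,\sqrt{\Gamma_2T}\}$ on some member of $\mathcal C(1,\alpha)$;*

*(b) Theorem 2(b) holds for $\mathcal C(1,\alpha)$ and every $0<\Delta\le1/72$, with $\Gamma_2$ in place of $\Gamma_1$.*

Here each action has a hidden visibility $\theta$, drawn afresh in each round, which scales the probabilities of its edges. Its loss is perturbed by a function $h(\theta)$. The mean loss depends on $\mathbb E[h]$. A side observation requires an edge to be present, so it depends only on the moments $\mathbb E[\theta^rh]$ with $r\ge1$. We make the first few of these vanish, and the noise suppresses the others.

## 5. Graphs without Self-loops

Cortes et al. (2020) suggest extending their scenario to graphs without self-loops, with active learning in mind. In (1), the self-loop is what makes exact unbiasedness affordable. Without it, the cost of noise becomes superpolynomial.

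Let $\mathcal O$ be the class of distributions of directed graphs and losses in which, almost surely, every action has an in-neighbor, possibly itself. The diagonal of $A$ is now reported like the other entries. Let $R_T^*$ be the minimax pseudo-regret over $\mathcal O$.

**Theorem 4.** *Fix $\eta\in(0,1/2)$ and $\epsilon\in(0,1)$. There are $c_1,c_2>0$, depending only on $\eta$ and $\epsilon$, such that for all sufficiently large $K$,*

$$R_T^*\ge T/80\quad\text{if }T\le e^{c_1K^{1/3}},\qquad\qquad R_T^*\le\epsilon T\quad\text{if }T\ge e^{c_2K^{1/3}}.$$

*The lower bound needs only one action without a self-loop. For $\eta=0$, a horizon of order $K^2/\epsilon^3$ suffices for $R_T^*\le\epsilon T$.*

## 6. Conclusion

With dependent feedback graphs, a regret bound governed by the independence number requires nearly exact knowledge of the graph. Under independent reporting errors, the right parameter is $\min\{K,\alpha+\sigma^2\alpha^2\}$, up to logarithmic factors. Small clique covers are robust to such errors, while the absence of a single self-loop can delay learning for $\exp(\Theta(K^{1/3}))$ rounds.

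We have not determined the exact logarithmic factors or treated an unknown noise level. We also do not know whether the guarantee for clique covers can be attained in polynomial time. Finding the witnesses in that case resembles recovering planted cliques.

## A. Proofs for the Pseudo-regret Bounds of ELIM-NG

In A.1 and A.2, we condition on $(G,\ell)$.

### A.1. Moments of the Weights

Let $\mathcal F$ be generated by $M$ and by the entries $Z_{ij}$ with $M_{ij}=1$. It determines all $B_j$ and $a_j$. Let $d_j=\sum_{i\in B_j}A_{ij}$.

**Lemma 1.** *Whatever the type of $G$, we have $W_j\ge0$, $\mathbb E[W_j\mid\mathcal F]=1$, and*

$$\mathbb E[W_j^2\mid\mathcal F]\le en\,(2a_j+e^{-a_jd_j})\le 3en .$$

*Proof.* The case $a_j=0$ is immediate. Otherwise, drop the index $j$. Since $|C|\ge s_0$,

$$a\le\frac\alpha\gamma\le\frac1b\le1,\qquad \sigma^2a^2|B|\le\frac{2^{12}\sigma^2\alpha^2L^2}{|C|}\le1 .$$

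The first inequality makes every factor in (1) nonnegative. Given $\mathcal F$, the variables $I$ and $(Z_i)_{i\in B}$ are independent and have their original distributions. Hence

$$\mathbb E[W\mid\mathcal F]=\sum_{i\in B}aA_i\prod_{l\in B,\,l<i}(1-aA_l)+\prod_{l\in B}(1-aA_l)=1$$

by telescoping. Next,

$$\mathbb E(1-aZ_l)^2\le(1-aA_l)^2+a^2\sigma^2\le\exp(-aA_l+a^2\sigma^2).$$

The events $\{I=i\}$ are disjoint and have probability $1/n$. Therefore

$$\mathbb E[W^2\mid\mathcal F]\le en\Big(a^2\sum_{s\ge0}e^{-as}+e^{-ad}\Big).$$

Finally, $1-e^{-a}\ge a/2$ on $[0,1]$. □

### A.2. Quality of the Witnesses

For $j\in C\subseteq U$, set $u=|C|/(32\alpha)$ and

$$d=\sum_{i\in C\setminus\{j\}}A_{ij},\qquad d'=\sum_{i\in C\setminus\{j\}}(1-M_{ij})A_{ij},\qquad X=\sum_{i\in C\setminus\{j\}}M_{ij}Z_{ij}.$$

Thus $j$ passes when $X\ge u$. Call $j$ *misjudged in $C$* if it fails although $d\ge4u$, or if it passes although $d'<u/2$.

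**Lemma 2.** *With probability at least $1-1/K$, every $C\subseteq U$ has fewer than $m=2^{17}\gamma L$ misjudged vertices.*

*Proof.* Fix $C$ of size $s$ and $j\in C$. Both $X$ and $d'$ have mean $d/2$. Put $x=\max\{u/4,d/16\}$.

If $j$ is misjudged, one of $X$ and $d'$ deviates from its mean by at least $x$. Indeed, if $d\ge4u$, one of them is below $d/4$. If $d<4u$, then $X-d'>u/2=2x$.

Each of the two sums has independent terms within $2b$ of their means. Its variance is at most

$$v=d+\sigma^2s\le(16+128\sigma^2\alpha)x .$$

Since $b\le1+\sigma^2$ and $x\ge s/(128\alpha)$, Bernstein's inequality gives

$$\mathbb P(j\text{ is misjudged})\le4\exp\Big(-\frac{x^2}{2v+4bx/3}\Big)\le4\exp\Big(-\frac{x}{2^9(1+\sigma^2\alpha)}\Big)\le4\exp\Big(-\frac{s}{2^{16}\gamma}\Big).$$

Different vertices $j$ involve different columns of $M$ and $Z$, so these events are independent. The probability that at least $m$ of them occur is at most

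$$2^s\,4^s\exp\Big(-\frac{sm}{2^{16}\gamma}\Big)=(2K^2)^{-s}.$$

There are at most $K^s$ sets of size $s$, and $\sum_{s\ge1}(2K)^{-s}\le1/K$. □

**Proposition 1.** *If $G$ has type $(q,\alpha)$, then $\frac1n\sum_{j\in U}\mathbb E[W_j^2]\le V(n,\alpha)$.*

*Proof.* The bound $9n$ follows from Lemma 1. For the other bound, let $\Sigma=\sum_{j\in U}(2a_j+e^{-a_jd_j})$ and assume the event of Lemma 2.

We first show that the loop continues while $|U'|\ge qs_0$. In that case, some part of the partition meets $U'$ in a set $C$ of size $s\ge|U'|/q\ge s_0$. By Turán's theorem, any $f$ vertices of $C$ span at least $f(f/\alpha-1)/2$ edges other than loops. If $f\ge s/2$, their average in-degree is thus at least

$$\frac{s}{4\alpha}-\frac12\ge\frac s{8\alpha}=4u .$$

Consequently, fewer than $s/2$ vertices of $C$ have $d<4u$. Since $s_0\ge4m$, at least $s/2-m\ge s/4$ vertices pass in $C$, and the loop continues.

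The vertices left at the end therefore contribute at most $qs_0$ to $\Sigma$. Each iteration removes at least a fraction $1/(4q)$ of $U'$, so there are at most $4q\ln K+1\le4qL$ iterations.

In one iteration, the terms $2a_j$ sum to at most $128\alpha L$. The terms $e^{-a_jd_j}$ of the misjudged vertices sum to at most $m$. Every other removed vertex has $d_j\ge|C|/(64\alpha)$, and hence $e^{-a_jd_j}\le1/K$. Altogether,

$$\Sigma\le qs_0+4qL(128\alpha L+m)+1 .$$

Outside the event of Lemma 2 we have $\Sigma\le3K$, which adds at most $3$ to the expectation. Thus $\mathbb E\Sigma\le2^{20}q\gamma L^2$, and Lemma 1 completes the proof. □

### A.3. Proof of Theorem 1

**Lemma 3.** *Let $X_1,\dots,X_\tau\ge0$ be i.i.d. with mean $\mu$ and second moment $v$. With probability at least $1-2e^{-\Lambda}$,*

$$\mu-\lambda v-\frac{2\Lambda}{\lambda\tau}\le\Phi(X)\le\mu .$$

*Proof.* We have $\mathbb E\prod_s(1+\lambda X_s)\le e^{\lambda\tau\mu}$. Since $1/(1+x)\le1-x+x^2$ for $x\ge0$, we also have $\mathbb E\prod_s(1+\lambda X_s)^{-1}\le e^{-\lambda\tau\mu+\lambda^2\tau v}$. Apply Markov's inequality to both products. □

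By Lemma 1, the samples $\ell(j)W_j$ and $(1-\ell(j))W_j$ have means $\mu_j$ and $1-\mu_j$. Their second moments sum to at most $\mathbb E[W_j^2]$. The learner can compute both, since $W_j=0$ whenever $\ell(j)$ is unobserved.

Apply Lemma 3 to each action in each of the at most $T$ batches, conditionally on the past. With probability at least $1-1/T$, in all completed batches,

$$\mu_j^-\le\mu_j\le\mu_j^+,\qquad \mu_j^+-\mu_j^-\le\frac{\epsilon\,\mathbb E[W_j^2]}{4V}+\frac\epsilon2 .$$

The complementary event contributes at most $1$ to the regret, so assume that these inequalities hold.

If $\widehat\alpha\ge\alpha$, Proposition 1 shows that at least half of the actions in $U$ have $\mathbb E[W_j^2]\le2V$. All of these are removed. Hence $\widehat\alpha$ stays below $2\alpha$. Every batch either halves $U$ or doubles $\widehat\alpha$, so a phase has $O(L)$ batches.

Each recorded estimate is within $\epsilon/2$ of its mean. A best action is therefore never eliminated, and the set $S_r$ used in phase $r$ contains only actions with gap at most $4\cdot2^{-r}$. The regret of phase $r$ is thus

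$$O\big(L\Lambda\,2^r\min\{|S_r|,\Gamma L^2\}\big). \tag{2}$$

For any $x>0$, the phases with $2^{-r}\ge x$ cost $O(\Gamma L^3\Lambda/x)$ in total, and the others cost at most $4xT$. Optimizing $x$ gives the first claim.

If the best action is unique, a phase with $|S_r|=1$ costs nothing. In any other phase, the minimum in (2) is at most $2\,|\{j\in\mathcal J:\Delta_j\le4\cdot2^{-r}\}|$. Summing over $r$ gives the second claim. □

## B. Proofs of the Lower Bounds

### B.1. A Reduction

A *construction* consists of a number $1\le N\le K-1$, a random graph on $[K]$, and random variables $h_1,\dots,h_N\in[-1,1]$ drawn jointly with the graph. The actions in $[N]$ are called *candidates*. The remaining actions form a clique and have no edges into $[N]$. Let $\mathcal V_i$ consist of the report and row $i$ of $A$, and define

$$\rho_{ij}=\mathbb E\big[A_{ij}\,(\mathbb E[h_j\mid\mathcal V_i])^2\big].$$

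The construction has *parameters* $(\beta,\kappa)$, with $\beta,\kappa>0$, if $\mathbb E h_j\ge\beta$ for all $j\le N$ and $\sum_{j\le N}\rho_{ij}\le\kappa\beta^2$ for all $i\le N$.

**Proposition 2.** *Consider all distributions whose graph is distributed as in such a construction. Their minimax pseudo-regret is at least*

$$\tfrac1{22}\min\big\{\beta T/8,\ \sqrt{NT/\kappa}\big\}.$$

*For each $0<\Delta\le\beta/8$, one of them has smallest positive gap $\Delta$ and forces $\liminf_T R_T/\ln T\ge N/(12\kappa\Delta)$ for every policy that is strongly consistent on this family.*

*Proof.* In $\mathcal D_0$, action $K$ has the constant loss $1/2-\Delta$, and the other non-candidates have loss $1$. The losses of the candidates are fair bits, independent of each other and of everything else.

For $j\le N$, define $\mathcal D_j$ in the same way, except that, given the graph and $h$, the loss of $j$ is Bernoulli with mean $1/2-\epsilon h_j$. Here $\epsilon=2\Delta/\beta\le1/4$. Under $\mathcal D_j$, action $K$ has gap at least $\Delta$.

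Suppose that $i$ is played. The observations under $\mathcal D_0$ and $\mathcal D_j$ differ only in the conditional distribution of $\ell(j)$. This loss is seen when $A_{ij}=1$. Given the rest of the observation, its mean is $1/2$ under $\mathcal D_0$ and $1/2-\epsilon\,\mathbb E[h_j\mid\mathcal V_i]$ under $\mathcal D_j$. For $|x|\le1/4$,

$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12-x)\big)=-\tfrac12\ln(1-4x^2)\le3x^2 .$$

The divergence for one round is therefore at most $3\epsilon^2\rho_{ij}$, and it is zero if $i>N$.

Let $\mathbb P_j$ be the distribution of the whole interaction under $\mathcal D_j$, let $R^{(j)}$ be its pseudo-regret, and let $T_i$ count the plays of $i$. The chain rule gives

$$\sum_{j\le N}\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le12\kappa\Delta^2\sum_{i\le N}\mathbb E_0[T_i]\le12\kappa\Delta R^{(0)} .$$

The Bretagnolle–Huber inequality states that $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $E$ (Lattimore & Szepesvári, 2020, Theorem 14.2). Apply it to $E=\{T_K\le T/2\}$ and the index $j$ with the smallest divergence. This yields

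$$R^{(0)}+\max_{1\le j\le N}R^{(j)}\ \ge\ \frac{\Delta T}4\exp\Big(-\frac{12\kappa\Delta R^{(0)}}N\Big). \tag{3}$$

For a strongly consistent policy, the left side is $o(T^a)$ for all $a>0$. Taking logarithms proves the second claim.

For the first claim, take $\Delta=\min\{\beta/8,\sqrt{N/(\kappa T)}\}$. Either $R^{(0)}\ge\Delta T/12$, or the right side of (3) is at least $\Delta T/(4e)$. In both cases, one of the regrets is at least $\Delta T/22$. □

The next lemma lets us bound the independence number almost surely.

**Lemma 4.** *Condition a construction on an event that is independent of the flips and has probability at least $1-\delta$. Then each $\mathbb Eh_j$ changes by at most $2\delta$, and each $\rho_{ij}$ by at most $4\delta$.*

*Proof.* The joint distribution changes by at most $\delta$ in total variation, which gives the first claim. Since $A_{ij}$ is determined by $\mathcal V_i$,

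$$\rho_{ij}=\sup_{|f|\le1}\mathbb E\big[A_{ij}\big(2f(\mathcal V_i)h_j-f(\mathcal V_i)^2\big)\big].$$

The integrand lies in $[-3,1]$, which gives the second. □

### B.2. Proof of Theorem 2

In this proof, every candidate has an edge to every non-candidate. The non-candidates can then be added to a nonempty part of a partition without increasing its independence number.

*The linear term.* Take $N=\min\{K-1,q\alpha\}$ candidates with no edges between them, and let $h_j=1$. The graph has type $(q,\alpha)$, and $\beta=\kappa=1$.

*The noise terms.* Assume $\eta>0$, and set

$$p=\min\{1,10L/\alpha\},\qquad n=1+\lfloor\sigma^2/p^2\rfloor,\qquad N=\min\{K-1,qn\}.$$

Split the candidates into at most $q$ blocks of size at most $n$. In the *base graph*, each ordered pair of distinct vertices in a block is an edge independently with probability $p$. There are no edges between blocks.

With probability $1/2$, keep the base graph. Otherwise, choose a uniformly random candidate and delete its incoming edges, except for its self-loop. Let $h_j$ be the indicator that $j$ was chosen, so that $\mathbb Eh_j=\beta:=1/(2N)$.

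If $i\ne j$ and $A_{ij}=1$, then $h_j=0$. Hence $\rho_{ij}=0$ for $i\neq j$.

To bound $\rho_{jj}$, let $Q$ be the distribution of $\mathcal V_j$ given that no candidate was chosen, and let $Q_j$ be its distribution given that $j$ was chosen. They differ only in at most $n-1$ reports in column $j$, which are independent of each other and of the rest of $\mathcal V_j$. These reports have mean $\eta$ under $Q_j$, and mean $\eta'=\eta+p(1-2\eta)\in[\eta,1-\eta]$ under $Q$. Thus

$$\mathbb E_{Q_j}\Big[\frac{dQ_j}{dQ}\Big]\le\Big(1+\frac{(\eta'-\eta)^2}{\eta'(1-\eta')}\Big)^{n-1}\le\Big(1+\frac{p^2}{\sigma^2}\Big)^{n-1}\le e .$$

The distribution of $\mathcal V_j$ is at least $Q/2$. By Bayes' rule, $\pi:=\mathbb E[h_j\mid\mathcal V_j]\le\frac1N\frac{dQ_j}{dQ}$. Consequently,

$$\rho_{jj}=\mathbb E[h_j\pi]=\beta\,\mathbb E_{Q_j}[\pi]\le2e\beta^2 .$$

It remains to check the type. If $p=1$, any two vertices of a block are joined in at least one direction, even after the deletion. The graph then has type $(q,1)$.

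If $p<1$, then $\alpha>20$. The probability that some block of the base graph contains an independent set of size $\alpha$ is at most

$$K^\alpha e^{-p\alpha(\alpha-1)}\le e^{L\alpha-10L(\alpha-1)}\le(4K)^{-8}.$$

Condition on there being no such set. The deletion increases the independence number by at most one, so the graph now has type $(q,\alpha)$. The conditioning concerns only the base graph and leaves $\mathbb Eh_j$ unchanged. By Lemma 4,

$$\sum_j\rho_{ij}\le2e\beta^2+(4K)^{-7}\le6\beta^2 .$$

We may therefore take $\kappa=6$.

Since $n\ge\sigma^2\max\{1,\alpha^2/(100L^2)\}$, one of the two constructions has $N/\kappa=\Omega(\Gamma_1)$. Both have $\beta\ge1/(2K)$, so $\beta T/8\ge\sqrt{KT}/16$ when $T\ge K^3$. Proposition 2 now gives (a) and (b). □

### B.3. Hiding a Perturbation by Matching Moments

**Lemma 5.** *For each integer $k\ge1$, there are a finitely supported random variable $\theta\in[1,2k^2]$ and a function $h=h(\theta)\in\{-1,1\}$ such that $\mathbb Eh\ge1/8$ and $\mathbb E[\theta^rh]=0$ for $r=1,\dots,k$.*

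*Proof.* Let $w_i=\binom{2k}{k+i}/\binom{2k}k\le1$. Writing $\delta_x$ for a unit mass at $x$, define the signed measure

$$\omega=\sum_{i=-k}^k\frac{(-1)^iw_i}{2i^2-1}\,(\delta_{2i^2}-\delta_1).$$

If $f$ is a polynomial of degree at most $k$, then $(f(2i^2)-f(1))/(2i^2-1)$ is a polynomial in $i$ of degree less than $2k$. Its finite difference of order $2k$ vanishes, which says that $\int f\,d\omega=0$.

The atom of $\omega$ at zero has mass $-1$. Removing it leaves a measure $\omega'$ on $[1,2k^2]$ with total mass $1$ and vanishing moments of orders $1,\dots,k$. Its total variation norm satisfies

$$\|\omega'\|\le1+4\sum_{i\ge1}i^{-2}<8 .$$

Draw $\theta$ from $|\omega'|/\|\omega'\|$, and let $h$ be the sign of $\omega'$ at $\theta$. □

**Lemma 6.** *Let $\eta>0$, and let $(\theta,h)$ be as in Lemma 5. Given $\theta$, let $A_1,\dots,A_n$ be independent bits with means $p_l\theta$, where $2k^2p_l\le\bar p\le1$. Let $\mathcal V$ consist of $A_1$ and the noisy reports of all $n$ bits. If $n\bar p^2/\sigma^2\le k/50$, then*

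$$\mathbb E\big[A_1\,\big|\mathbb E[h\mid\mathcal V]\big|\big]=\sup_{|f|\le1}\mathbb E[A_1f(\mathcal V)h]\le4^{-k}.$$

*Proof.* The equality follows by conditioning on $\mathcal V$. On the event $A_1=1$, the report of $A_1$ is independent of everything else. We may thus take $f$ to depend only on the other reports, $y=(y_2,\dots,y_n)$.

Let $Q$ be the product of $\mathrm{Ber}(\eta)$ distributions. Given $\theta$, the density of $y$ with respect to $Q$ is $\prod_{l\ge2}(1+p_l\theta\,\phi(y_l))$, where

$$\phi(y_l)=\frac{(1-2\eta)(y_l-\eta)}{\eta(1-\eta)}$$

has mean $0$ and variance $\sigma^{-2}$ under $Q$. Hence $\mathbb E[A_1fh]=\mathbb E_Q[fg]$, with

$$g(y)=\sum_{F\subseteq\{2,\dots,n\}}p_1\,\mathbb E\big[\theta^{|F|+1}h\big]\prod_{l\in F}p_l\,\phi(y_l).$$

The summands are orthogonal in $L^2(Q)$, and those with $|F|<k$ vanish by Lemma 5. Each remaining summand has squared norm at most $(\bar p^2/\sigma^2)^{|F|}$. Using $r!\ge(r/e)^r$,

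$$\mathbb E_Q[g^2]\le\sum_{r\ge k}\frac{(k/50)^r}{r!}\le\sum_{r\ge k}18^{-r}\le16^{-k}.$$

The Cauchy–Schwarz inequality finishes the proof. □

### B.4. Proof of Theorem 3

In this proof, there are no edges between candidates and non-candidates. The non-candidates therefore add one to the independence number.

Taking $N=\alpha-1$ isolated candidates with $h_j=1$ gives a construction with $\beta=\kappa=1$. By Proposition 2, this proves the theorem whenever $\Gamma_2=O(\alpha)$. That includes the case $\eta=0$. It also includes the case where $\eta\le0.4$ and $\alpha<1280L^5$, since then $\sigma^2\le6$.

Now assume $\eta>0$ and $\alpha\ge1280L^5$. Set

$$k=\lceil L\rceil,\qquad p=\frac{20L}\alpha,\qquad \bar p=4k^4p\le1,\qquad N=\min\Big\{K-1,\Big\lfloor\frac{k\sigma^2}{100\bar p^2}\Big\rfloor\Big\}.$$

Note that $k/\bar p^2=\Theta(\alpha^2/L^9)$. If $N=0$, then again $\Gamma_2=O(\alpha)$. Otherwise, $N=\Omega(\min\{K,\sigma^2\alpha^2/L^9\})$.

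Draw independent copies $(\theta_j,h_j)_{j\le N}$ of the pair in Lemma 5. Given these, join distinct candidates $i$ and $j$ with probability $p\theta_i\theta_j$. Do so independently over ordered pairs in the directed model, and over unordered pairs in the undirected model.

Trivially $\rho_{jj}\le1$. For $i\ne j$, add to $\mathcal V_i$ all $\theta_l$ with $l\ne j$ and all edges not incident to $j$. By Jensen's inequality, this can only increase $\rho_{ij}$.

Given these variables, at most $2N$ random edges remain, all incident to $j$. Each has probability $(p\theta_l)\theta_j$ for some $l\ne j$. The learner sees their reports, and sees only $A_{ij}$ exactly. Lemma 6 applies, and since $|h_j|\le1$ it gives

$$\rho_{ij}\le4^{-k}\le\frac1{4K}.$$

Every edge between candidates has conditional probability at least $p$. The candidates therefore contain an independent set of size $\alpha$ with probability at most

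$$K^\alpha e^{-p\alpha(\alpha-1)/2}\le(4K)^{-8}.$$

Condition on there being no such set. The whole graph then has independence number at most $\alpha$. By Lemma 4, $\mathbb Eh_j\ge1/9$ and $\sum_j\rho_{ij}\le2$, so we may take $\beta=1/9$ and $\kappa=162$.

One of the two constructions has $N/\kappa=\Omega(\Gamma_2)$, and Proposition 2 completes the proof. □

## C. Proof of Theorem 4

*Lower bound.* Let $n=K-1$ and $k=\lfloor(n\sigma^2/3200)^{1/3}\rfloor$. For large $K$, we have $k\ge1$ and $\bar p:=8k^2/n\le1$. The choice of $k$ ensures that $n\bar p^2/\sigma^2\le k/50$.

Actions $2,\dots,K$ form a clique with self-loops and have the constant loss $1/2$. Action $1$ has no outgoing edges and no self-loop. Draw $(\theta,h)$ as in Lemma 5, and include each edge $i\to1$, for $i\ge2$, independently with probability $4\theta/n$. The probability $\delta$ that none of these edges is present is at most $e^{-4}$.

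Condition on at least one being present, and write $\mathbb E'$ for the resulting expectation. Then $\mathbb E'h\ge1/8-e^{-4}\ge1/10$. Define $\mathcal D_\pm\in\mathcal O$ by $\ell(1)=(1\pm h)/2$. Action $1$ is worse than the others by at least $1/20$ under $\mathcal D_+$, and better by at least $1/20$ under $\mathcal D_-$.

Playing action $1$ gives identically distributed observations under $\mathcal D_+$ and $\mathcal D_-$. For $i\ge2$, the total variation distance between the observations is

$$\mathbb E'\big[A_{i1}\,\big|\mathbb E'[h\mid\mathcal V_i]\big|\big]=\frac1{1-\delta}\sup_{|f|\le1}\mathbb E[A_{i1}f(\mathcal V_i)h]\le2\cdot4^{-k}.$$

The equality holds because $A_{i1}=1$ implies the conditioning event, and the inequality is Lemma 6.

By coupling round by round, the two interactions are within total variation $1/2$ when $T\le4^{k-1}$. If $T_1$ counts the plays of action $1$, the two regrets then sum to at least

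$$\frac1{20}\big(\mathbb E_+[T_1]+\mathbb E_-[T-T_1]\big)\ge\frac T{40}.$$

One of them is at least $T/80$.

*Upper bound.* Draw $I$ uniformly from $[K]$, and let $d_j\ge1$ be the in-degree of $j$. For $a\in[0,1]$, put

$$W_j^{(a)}=Ka\,A_{Ij}\prod_{i<I}(1-aZ_{ij}).$$

As in Lemma 1, given $(G,\ell)$, this has mean $1-(1-a)^{d_j}$ and second moment at most $K^2e^{K\sigma^2a^2}$.

Let $k=\lceil K^{1/3}\rceil$ and $a=16/(\epsilon k^2)$, which is at most $1$ for large $K$. With $\mathrm{Ch}_k$ denoting the Chebyshev polynomial of the first kind, define

$$g(x)=\frac{1-\mathrm{Ch}_k(x)}{k^2(1-x)}=\sum_{r=0}^{k-1}g_rx^r .$$

We have $g(1)=1$, because $\mathrm{Ch}_k'(1)=k^2$. We also have $0\le g\le\epsilon/8$ on $[0,1-a]$, because $|\mathrm{Ch}_k|\le1$ there. By the Chebyshev recurrence, the absolute values of the coefficients of $\mathrm{Ch}_k$ sum to at most $3^k$. Each $k^2g_r$ is a partial sum of the coefficients of $1-\mathrm{Ch}_k$, so $\sum_r|g_r|\le4^k$.

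Set $a_r=1-(1-a)^r\le ka$ and $W_j=\sum_rg_rW_j^{(a_r)}$. Then

$$\mathbb E[W_j\mid G,\ell]=1-g\big((1-a)^{d_j}\big)\in[1-\epsilon/8,\,1].$$

By Minkowski's inequality,

$$\mathbb E[W_j^2]\le16^kK^2e^{K\sigma^2k^2a^2}=:v,$$

and $v=\exp(O(K^{1/3}))$ for fixed $\eta$ and $\epsilon$.

Play uniformly for $\tau=\lceil\epsilon T/4\rceil$ rounds, and let $\widehat\mu_j$ be the average of $\ell(j)W_j$. Then commit to an action minimizing $\widehat\mu_j$. Since $\mathbb E\max_j|\widehat\mu_j-\mu_j|\le\epsilon/8+\sqrt{Kv/\tau}$,

$$R_T\le\tau+2T\big(\epsilon/8+\sqrt{Kv/\tau}\big).$$

This is at most $\epsilon T$ once $T\ge256Kv/\epsilon^3$, which proves the upper bound.

When $\eta=0$, the same argument applies to the unbiased weight $W_j=KA_{Ij}/d_j$, for which we may take $v=K$. □
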